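# COUNTING BUMPS WITH OPTIMAL ERROR EXPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the number of modes of a density $f$ on the line from $n$ independent observations. The estimate has one tuning parameter $\lambda$, and for every $f$ it overcounts with probability at most $e^{-\lambda}$. Suppose that $f$ has $k<\infty$ modes. With probability at least $1-e^{-b}$, the estimate reaches every count that Neyman–Pearson tests, built with knowledge of $f$, can establish with error probabilities $e^{-\lambda-R}$ and $e^{-b-R}$. Here $R$ is of order $k^{2/3}(\lambda+b)^{1/3}\log^{4/3}n+k\log^2n$, and we require $\lambda+b+2R\le n\log(n+1)$. No smoothness, boundedness or support condition is used. Examples show that the factor $k^{2/3}(\lambda+b)^{1/3}$ cannot be reduced. As a consequence, the best exponential rate of error is identified, and attained, at every density with finitely many modes.

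*Key words and phrases:* Significant bumps, error exponents, spacings, level function, oracle inequality.

## 0. Introduction

This paper asks how small the probability of miscounting the modes of a density can be made. Donoho (1988) showed that lower confidence bounds for the number of modes $\rho^*(f)$ exist without assumptions on $f$, and obtained them from Kolmogorov neighbourhoods of the empirical distribution. Davies and Kovac (2004) used Kuiper neighbourhoods. Dümbgen and Walther (2008) and Li *et al.* (2020) gave multiscale bounds, which detect a local increase optimally at a fixed confidence level. Wang and Ramdas (2026) studied sequential tests of unimodality.

Fraiman and Meloche (1999) count the downcrossings of $[-\epsilon,\epsilon]$ by an estimate of $f'$. Write $\rho(\mathcal S(f,\epsilon))$ for the largest number of disjoint intervals $[x,y]$ with $f'(x)>\epsilon$ and $f'(y)<-\epsilon$. When $f''$ is bounded and the bandwidth is tuned to $\|f''\|_\infty$, their Theorems 3.3 and 3.6 give

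$$P_f\{\rho(\mathcal S(f,3\epsilon/2))\le\hat\rho\le\rho^*(f)\}\ge1-4\sqrt2\exp\{-cn\epsilon^6/\|f''\|_\infty^4\}.\tag{0.1}$$

For small $\epsilon$ this bounds the probability that $\hat\rho\ne\rho^*(f)$. They observe that the exponent is far from tight and ask for a better one. To our knowledge, the best exponent has not been determined in later work.

Throughout, $X_1,\dots,X_n$ are independent with a common density on $\mathbb R$, $n\ge2$, $N=n+1$ and $\ell=\log N$. The letter $C$ stands for absolute constants, and $F,G$ are the distributions with densities $f,g$. Given real numbers $z_1\le\dots\le z_{2j-1}$, put $z_0=-\infty$ and $z_{2j}=\infty$. Let $\mathcal K(z)$ be the convex set of densities having a version that is nondecreasing on $(z_{i-1},z_i)$ for odd $i$ and nonincreasing there for even $i$. The union of these sets is $\mathcal M_j$, and $\rho^*(f)$ is the least $j$ with $f\in\mathcal M_j$. For continuous densities this is the usual number of modes, a flat top counting once.

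We measure the significance of modes by testing. Say that $g$ is *$(a,b)$-separable* from $f$ if some Borel set $A\subset\mathbb R^n$ has $P_g(A)\le e^{-a}$ and $P_f(A^c)\le e^{-b}$. The set may depend on both densities. Define

$$\rho_{a,b}(f)=\min\{\rho^*(g): g\text{ is not }(a,b)\text{-separable from }f\}.$$

No estimate that always overcounts with probability at most $e^{-\lambda}$ can guarantee, with probability $1-e^{-b}$, a count above $\rho_{\lambda,b}(f)$. Our main result, Theorem 3.4, gives an estimate $\hat\rho_\lambda$ that depends on neither $f$ nor $b$ and satisfies

$$P_f\{\rho_{\lambda+R,\,b+R}(f)\le\hat\rho_\lambda\le\rho^*(f)\}\ge1-e^{-\lambda}-e^{-b}.\tag{0.2}$$

Here $k=\rho^*(f)$ is finite,

$$R=C_0\{(k\ell^2)^{2/3}(\lambda+b)^{1/3}+k\ell^2\}\tag{0.3}$$

with $C_0$ absolute, and $\lambda+b+2R\le n\ell$. The remainder is $o(\lambda+b)$ as soon as $\lambda+b$ is of larger order than $k\log^2n$. This holds uniformly in $f$, so $f$ may vary with $n$.

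The estimate is Donoho's neighbourhood procedure with a different neighbourhood. That neighbourhood is defined by a penalized likelihood ratio over partitions, in the tradition of Berk and Jones (1979) and Rissanen *et al.* (1992). The idea that one likelihood ratio test can attain optimal exponents against all alternatives is due to Hoeffding (1965). Asymptotic versions for continuous observations were given by Tusnády (1977) and Zeitouni and Gutman (1991). Exponents for estimating the order of a model were studied by Gassiat and Boucheron (2003) and Chambaz (2006). Our Section 5 belongs to that line of work. The main contribution here is the finite sample comparison (0.2), uniform over all densities with $k$ modes, together with the order of its remainder.

Section 1 describes what no estimate can do, and shows that the first term of (0.3) is sharp up to its logarithmic factor. Section 2 finds the least favourable densities with fewer modes. Section 3 defines the estimate and proves (0.2). It also gives a bandwidth free form of (0.1), with $\epsilon^5$ in place of $\epsilon^6$. Section 4 contains remarks, including the limits of the results. Section 5 deals with the choice of $\lambda$ and derives the exact exponents.

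## 1. Estimability

Call an integer valued estimate $\hat T$ *$\lambda$-conservative* if $P_g\{\hat T>\rho^*(g)\}\le e^{-\lambda}$ for every density $g$. Note that $\rho_{a,b}(f)$ is nonincreasing in $a$ and $b$, and that $\rho_{a,b}(f)\le\rho^*(f)$ when $a,b\ge1$.

**LEMMA 1.1.** *If $\hat T$ is $\lambda$-conservative and $P_f\{\hat T<i\}\le e^{-b}$, then $i\le\rho_{\lambda,b}(f)$.*

PROOF. The set $\{\hat T\ge i\}$ separates from $f$ every $g$ with $\rho^*(g)<i$. ∎

For $0<t<1$ put

$$\kappa_t(g,f)=-\log\int g^tf^{1-t},\qquad KL(g,f)=\int g\log(g/f).$$

Let $I(a,b)=\int\min(e^ag^{\otimes n},e^bf^{\otimes n})$. This is the minimum over $A$ of $e^aP_g(A)+e^bP_f(A^c)$.

Part i) of the next lemma is the bound of Chernoff (1952). Part ii) is a converse of the kind proved by Shannon *et al.* (1967). We need a remainder that is logarithmic and uniform in $f$ and $g$.

**LEMMA 1.2.** *Let $a,b\ge0$.*

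i) *If $n\kappa_t(g,f)\ge ta+(1-t)b$ for some $t\in(0,1)$, then $g$ is $(a,b)$-separable from $f$.*

ii) *If $a+b\le n\ell$ and $n\kappa_t(g,f)\le ta+(1-t)b$ for all $t\in(0,1)$, then $I(a,b)\ge N^{-17}$. In particular, $g$ is not $(a+18\ell,b+18\ell)$-separable from $f$.*

PROOF. The first statement follows from $I(a,b)\le\exp\{ta+(1-t)b-n\kappa_t\}\le1$.

For the second, let $Q_t$ have density $e^{\kappa_t}g^tf^{1-t}$. On $\{fg>0\}$ put $Y=\log(f/g)$, and let $S=b-a+\sum_iY(X_i)$. The hypothesis gives, for every $t$,

$$I(a,b)\ge E_{Q_t}\min\{e^{tS},e^{-(1-t)S}\}.\tag{1.1}$$

Both $E_{Q_t}e^{tY}$ and $E_{Q_t}e^{-(1-t)Y}$ are at most $e^{\kappa_t}\le N$. Hence

$$Q_t\{Y>7\ell/t\}\le N^{-6},\qquad Q_t\{Y<-7\ell/(1-t)\}\le N^{-6}.\tag{1.2}$$

The function $\pi(t)=Q_t^{\otimes n}\{S\ge0\}$ is continuous, by dominated convergence.

Suppose that $\pi(t)=1/2$ for some $t$, and put $\sigma=\min(t,1-t)$. Draw two independent samples from $Q_t$. With probability at least $1/4-4nN^{-6}\ge1/8$, the first has $S\ge0$, the second has $S<0$, and all $2n$ values of $|Y|$ are at most $7\ell/\sigma$.

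Pass from the first sample to the second by replacing one coordinate at a time. This produces $N$ samples, each with law $Q_t^{\otimes n}$. On the event just described, one of them has $S\in[0,14\ell/\sigma]$ and one has $S\in[-14\ell/\sigma,0)$. Each of these intervals therefore has probability at least $1/(8N)$. Use the second interval in (1.1) if $\sigma=t$, and the first otherwise. This gives $I(a,b)\ge N^{-15}/8\ge N^{-17}$.

Suppose next that $\pi<1/2$ everywhere, and take $t=1/N$. By (1.2), with probability at least $1/4$ we have $0>S\ge-a-14n\ell\ge-15n\ell$. Then (1.1) gives $I(a,b)\ge N^{-15}/4$. If $\pi>1/2$ everywhere, argue symmetrically with $t=1-1/N$.

The last assertion holds because $2N^{-18}<N^{-17}$. ∎

Lemma 1.1 does not account for the cost of not knowing $f$. The next theorem does. Its cube root has the same origin as the one in the estimation of a monotone density (Birgé (1987)).

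**THEOREM 1.3.** *There is an absolute constant $C_1$ with the following property. Let $k\ge2$, $1600k\le\tau\le n/12$ and $k^2\tau\ge C_1\ell^3$, and put $R'=k^{2/3}\tau^{1/3}/400$. There exist $\lambda,b>0$, with $\tau/400\le\lambda+b\le\tau$, such that every $\lambda$-conservative $\hat T$ satisfies*

$$P_f\{\hat T<\rho_{\lambda+R',\,b+R'}(f)\}>e^{-b}$$

*for some density $f$ with $k$ modes.*

PROOF. Put

$$r=\lfloor\{\tau/(200(k-1))\}^{1/3}\rfloor\ge2,\qquad m=(k-1)r,\qquad\delta^2=200r^2m/n.$$

Then $\tau/8\le n\delta^2\le\tau$ and $m\ge20R'$. We take $C_1$ large enough that $m\ge1700\ell$.

Divide $[1,2)$ into $k-1$ equal teeth, and each tooth into $r$ equal cells. For $\omega\in\{0,1\}^m$ let $h_\omega$ vanish outside $[1,2)$. If cell $c$ is the $i$-th cell of its tooth, let $h_\omega$ equal $(2i-1-r-\omega_c)\delta/r$ on its left half and $(2i-1-r+\omega_c)\delta/r$ on its right half. Then $|h_\omega|\le\delta$, and on each tooth $h_\omega$ is nondecreasing with mean zero.

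Let $g_0$ equal $1$ on $[-1/2,0)$, $1/4$ on $[0,2)$ and $0$ elsewhere. Define the densities

$$q_\omega=g_0(1+h_\omega),\qquad f_\omega=g_0(1+h_\omega)^2/Z_\omega,\qquad\text{where } Z_\omega=1+\int g_0h_\omega^2.$$

The density $g_0$ has one mode, $f_\omega$ has $k$ modes, and $\delta^2/16\le Z_\omega-1\le\delta^2/4$.

Put $a_\omega=nKL(q_\omega,g_0)$ and $b_\omega=nKL(q_\omega,f_\omega)$. Since $q_\omega^2=Z_\omega g_0f_\omega$, we have $a_\omega+b_\omega=n\log Z_\omega\le n\delta^2/4$. Since $(1+h)\log(1+h)-h\ge h^2/3$ for $|h|<1$, we have $a_\omega\ge n\delta^2/48$. By Jensen's inequality,

$$n\kappa_t(g_0,f_\omega)\le ta_\omega+(1-t)b_\omega\qquad(0<t<1).\tag{1.3}$$

A Hamming ball of radius $m/4$ holds at most a fraction $e^{-m/8}$ of $\{0,1\}^m$. A greedy choice thus gives at least $e^{m/8}$ words at mutual distances above $m/4$. Among them is a set $\Omega$, of cardinality at least $e^{m/8}N^{-2}$, on which $a_0=\lceil a_\omega\rceil$ and $b_0=\lceil b_\omega\rceil$ are constant.

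For distinct words of $\Omega$,

$$1-\int\sqrt{q_\omega q_{\omega'}}\ge\frac1{12}\int g_0(h_\omega-h_{\omega'})^2\ge\frac{\delta^2}{200r^2}=\frac mn.$$

Let $(A_\omega)_{\omega\in\Omega}$ be the partition of $\mathbb R^n$ given by maximum likelihood among the $q_\omega$. Then $P_{q_\omega}(A_\omega^c)\le2^me^{-m}\le e^{-m/4}$. We now use (1.3) and Lemma 1.2, and bound the minimum by the geometric mean on $A_\omega^c$:

$$\int_{A_\omega}\min(e^{a_0}g_0^{\otimes n},e^{b_0}f_\omega^{\otimes n})\ge N^{-17}-e^{(a_0+b_0)/2}Z_\omega^{-n/2}P_{q_\omega}(A_\omega^c)\ge N^{-17}-e^{1-m/4}\ge\tfrac12N^{-17}.$$

Averaging over $\Omega$ gives

$$\frac{e^{a_0}}{|\Omega|}P_{g_0}\{\hat T\ge2\}+e^{b_0}\max_{\omega\in\Omega}P_{f_\omega}\{\hat T\le1\}\ge\tfrac12N^{-17}.$$

Choose $\lambda=a_0-m/8+21\ell$ and $b=b_0+19\ell$. The first term is then at most $N^{-19}$, so $P_f\{\hat T\le1\}>e^{-b}$ for some $f=f_\omega$. Moreover $\lambda\ge n\delta^2/50\ge\tau/400$, and

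$$\lambda+b+2R'\le n\log Z_\omega+2-m/8+40\ell+m/10\le n\log Z_\omega\le\tau/4.\tag{1.4}$$

It remains to show that every $g\in\mathcal M_1$ is $(\lambda+R',b+R')$-separable from $f$. Such a $g$ is nonincreasing on $(1,\infty)$ or nondecreasing on $(-\infty,1)$.

In the first case $\int(1+h_\omega)g\le1$, while $\int f/(1+h_\omega)=1/Z_\omega$. By Markov's inequality and (1.4), the set $\{\prod_i(1+h_\omega(X_i))\ge e^{\lambda+R'}\}$ separates.

In the second case $\psi=1_{[-1/2,0)}-\frac121_{[0,1)}$ has mean at most $0$ under $g$ and at least $1/3$ under $f$. By Hoeffding's inequality, the set $\{\sum_i\psi(X_i)>n/6\}$ has both error probabilities at most $e^{-2n/81}$. This suffices, since $\tau/4\le n/48\le2n/81$. ∎

## 2. General results

The results of this section involve no observations. Fix $z=(z_1,\dots,z_{2j-1})$ and put

$$\kappa_t(z,f)=\inf_{g\in\mathcal K(z)}\kappa_t(g,f).$$

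We compute this quantity with the level function of Halperin (1953); see also Sinnamon (1994). Let $h=f^{1-t}$. On an interval $(z_{i-1},z_i)$ with $i$ even, let $h^\circ$ be the derivative of the least concave majorant of $x\mapsto\int_{z_{i-1}}^xh$. For odd $i$, use the mirror image of this construction.

The duality in the next lemma is classical. What matters for us is that the dual function $u$ has few monotone pieces.

**LEMMA 2.1.** *Let $f\in\mathcal M_k$, $j\le k$, $0<t<1$ and $p=1/(1-t)$. Then $\kappa_t(z,f)=-\log\|h^\circ\|_p$. Furthermore, there is a function $u\ge0$, monotone on each of at most $41k$ intervals that partition $\mathbb R$, such that*

$$\int ug\le1\quad\text{for all }g\in\mathcal K(z),\qquad\int_{\{f>0\}}u^{-t/(1-t)}f=e^{-\kappa_t(z,f)/(1-t)}.$$

PROOF. Consider an interval $(\alpha,\beta)=(z_{i-1},z_i)$ with $i$ even; odd $i$ is symmetric. Let $\Phi(x)=\int_\alpha^xh$. By Hölder's inequality $\Phi(x)\le(x-\alpha)^t$, so its least concave majorant $\Phi^\circ$ is finite and vanishes at $\alpha$.

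Call the components of $\{\Phi^\circ>\Phi\}$ *flats*. On a flat $\Phi^\circ$ is linear, and it meets $\Phi$ at the finite endpoints. No flat is unbounded: the slope on it would be zero, and the nondecreasing function $\Phi$ would then equal $\Phi^\circ$ there. So on each flat $h^\circ$ is the mean of $h$, and is positive. Off the flats, $h^\circ=h$ almost everywhere.

Put $u=h/h^\circ$ on the flats and $u=1$ elsewhere. Then $\int_\alpha^x(u-1)\le0$ for all $x\in(\alpha,\beta)$. A nonincreasing $g\ge0$ is a mixture of indicators of intervals $(\alpha,x)$, so $\int_\alpha^\beta ug\le\int_\alpha^\beta g$. Summing over $i$ gives $\int ug\le1$ on $\mathcal K(z)$.

Let $W=\int(h^\circ)^p$. It is positive, and at most $1$ by Jensen's inequality. Integrating flat by flat,

$$\int_{\{f>0\}}u^{-(p-1)}f=\int h(h^\circ)^{p-1}=W.$$

Since $p-1=t/(1-t)$, Hölder's inequality gives $\int g^tf^{1-t}\le(\int ug)^tW^{1-t}\le W^{1-t}$ on $\mathcal K(z)$. Equality holds for $g=(h^\circ)^p/W$, which belongs to $\mathcal K(z)$. Thus $\kappa_t(z,f)=-(1-t)\log W$.

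We now count the pieces. The turning points of $f$ and the $z_i$ are fewer than $4k$ in number. They cut the line into at most $4k$ open intervals $J$, on each of which $h$ is monotone. At most $4k$ flats contain one of these points.

Consider a $J$ inside $(\alpha,\beta)$. If $\Phi$ is concave on $J$, no flat lies in $J$. If $\Phi$ is convex on $J$, at most one does. Indeed, two flats would be separated by a point of $J$ at which a line supporting $\Phi^\circ$ touches $\Phi$ from above. That would force $\Phi$ and $\Phi^\circ$ to equal this line on $J$.

There are thus at most $8k$ flats. Their endpoints and the previous points number at most $20k$, and $u$ is monotone between consecutive ones. Counting these points as degenerate intervals gives at most $41k$ intervals. ∎

**LEMMA 2.2.** *For every sequence $g_i\in\mathcal M_j$ there are a subsequence and a $g\in\mathcal M_j$ such that $\kappa_t(g,f)\le\liminf_i\kappa_t(g_i,f)$, along the subsequence, for all $t\in(0,1)$.*

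PROOF. We may assume that the turning points converge in $[-\infty,\infty]$. The value $g_i(x)$ is at most the reciprocal of the distance from $x$ to the turning points of $g_i$. By Helly's theorem a subsequence converges almost everywhere to a function $g_\infty$, of mass $\mu\le1$, which is monotone in the required direction between the limiting points.

Infinite limiting points can be replaced by finite ones, because an integrable function that is monotone on a half line decreases towards the infinite end.

The functions $g_i^t$ are bounded in $L^{1/t}$, so they converge weakly to $g_\infty^t$. Hence $\int g_i^tf^{1-t}\to\int g_\infty^tf^{1-t}$. If $\mu>0$, take $g=g_\infty/\mu$. If $\mu=0$, any $g\in\mathcal M_j$ will do. ∎

**LEMMA 2.3.** *If $\kappa_t(z,f)\le ta+(1-t)b$ for all $t\in(0,1)$, then some $g\in\mathcal M_j$ satisfies $\kappa_t(g,f)\le ta+(1-t)b$ for all $t\in(0,1)$.*

PROOF. Restrict $g$ to the nonempty convex set of members of $\mathcal K(z)$ with $\int\min(f,g)>0$. The function $\kappa_t(g,f)-ta-(1-t)b$ is then finite, convex in $g$, and concave and continuous in $t$. By the minimax theorem of Fan (1953), for such a function the infimum over $g$ commutes with the maximum over a compact interval of values of $t$.

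So for each $i\ge3$ there is a $g_i$ that satisfies the required inequality, up to $1/i$, for all $t\in[1/i,1-1/i]$. Apply Lemma 2.2. ∎

## 3. Spacing based estimate of the number of modes

Let $x_1<\dots<x_n$ be the ordered observations; ties have probability zero and are ignored. Put $x_0=-\infty$ and $x_N=\infty$. For a continuous distribution function $G$ and integers $0=r_0<r_1<\dots<r_m=N$, let

$$p_i=(r_i-r_{i-1})/N,\qquad d_i=G(x_{r_i})-G(x_{r_{i-1}}).$$

Define

$$D_n(G)=\max_{m,\,r}\Big\{n\sum_{i=1}^mp_i\log\frac{p_i}{d_i}-2m\ell\Big\},\qquad\hat\rho_\lambda=\min\{\rho^*(g):D_n(G)<\lambda\}\quad(\lambda>0).$$

The minimum is finite, since a histogram with mass $1/N$ in every spacing has $D_n<0$. The event $\{\hat\rho_\lambda\le j\}$ is a union of open sets, so $\hat\rho_\lambda$ is measurable.

**LEMMA 3.1.** *For every density $f$ and every $x$, $P_f\{D_n(F)\ge x\}\le e^{-x}$. In particular, $\hat\rho_\lambda$ is $\lambda$-conservative.*

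PROOF. Fix $r$ and put $n_i=Np_i$. The vector $(d_i)$ is Dirichlet with parameters $(n_i)$, and $np_i=n_i-p_i$. Using $\Gamma(p_i)\le1/p_i$,

$$E\prod_i\Big(\frac{p_i}{d_i}\Big)^{n_i-p_i}=\Gamma(N)\prod_i\frac{p_i^{n_i-p_i}\Gamma(p_i)}{\Gamma(n_i)}\le\Big\{N!\prod_i\frac{p_i^{n_i}}{n_i!}\Big\}\Big\{\prod_ip_i^{-p_i}\Big\}N^{m-1}\le mN^{m-1}.$$

Here the first brace is a multinomial probability, and the second is the exponential of an entropy. There are at most $N^{m-1}/(m-1)!$ choices of $r$ for each $m$. Therefore

$$Ee^{D_n(F)}\le N^{-2}\sum_{m\ge1}\frac m{(m-1)!}=\frac{2e}{N^2}\le1,$$

and Markov's inequality applies. ∎

The statistic $D_n$ involves only step functions. The next lemma shows that it controls all piecewise monotone likelihood ratios. Rounding such a ratio downwards would cause a first order loss. We round at random, and pay for the resulting second order loss by shrinking the logarithm slightly.

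**LEMMA 3.2.** *Suppose that $D_n(G)\le a$, with $a\ge0$. Let $\Lambda\ge\ell$, and let $u:\mathbb R\to(0,e^\Lambda]$ be monotone on each of $K$ intervals that partition $\mathbb R$, with $\int u\,dG\le1+1/N$. Then, for $0<\eta\le1/2$,*

$$\sum_{i=1}^n\log u(x_i)\le(1+2\eta^2)\Big(1+\frac1n\Big)a+CK\Big\{\Lambda+\frac{(\ell+\sqrt\Lambda)\ell}{\eta}\Big\}.\tag{3.1}$$

*If $u$ is constant on each of the intervals, the right hand side can be replaced by $(1+1/n)a+CK\Lambda$.*

PROOF. Let $s_i=G(x_i)-G(x_{i-1})$ for $1\le i\le N$. If $2\le i\le n$ and $x_{i-1},x_i$ lie in the same one of the $K$ intervals, put

$$y_i=\max\{-\ell,\ \log\min(u(x_{i-1}),u(x_i))\}.$$

For the remaining indices, of which there are at most $K+1$, put $y_i=-\ell$.

The sequence $(y_i)$ consists of at most $2K+1$ monotone runs. On the $i$-th spacing we have $e^{y_i}\le u+1/N$. Within each interval, the minima above list all the values $u(x_i)$ except a largest one. Consequently,

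$$\sum_{i=1}^Ns_i(e^{y_i}-1)\le\frac2N,\qquad\sum_{i=1}^n\log u(x_i)\le\sum_{i=1}^Ny_i+K\Lambda+(K+1)\ell.\tag{3.2}$$

Let $(w_i)$ be any real sequence made of at most $m$ constant runs. Maximizing over the value on each run, and using the definition of $D_n$, gives

$$\sum_{i=1}^Nw_i-N\sum_{i=1}^Ns_i(e^{w_i}-1)\le\Big(1+\frac1n\Big)(a+2m\ell).\tag{3.3}$$

If $u$ is constant on each interval, take $w=y$ and $m=2K+1$. This proves the last statement.

In general, put $\theta=1-\eta^2$. Form the grid $0,\pm\gamma_0,\pm\gamma_1,\dots$, where

$$\gamma_0=N^{-1/2},\qquad\gamma_{i+1}=\gamma_i+\eta\min(\gamma_i,\sqrt{\gamma_i}),$$

and stop at the first point above $\Lambda$. Below $1$ the points grow by the factor $1+\eta$. Above $1$ their square roots grow by at least $\eta/3$. So the grid has $M\le C(\ell+\sqrt\Lambda)/\eta$ points.

Let $V$ be uniform on $[0,1]$. If $\theta y$ lies in the grid interval $[\gamma,\gamma+\delta)$, put $Z(y)=\gamma+\delta$ when $V<(\theta y-\gamma)/\delta$, and $Z(y)=\gamma$ otherwise. Then $EZ(y)=\theta y$, and $Z$ is nondecreasing for each value of $V$. We claim that

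$$Ee^{Z(y)}-1\le\theta(e^y-1)+1/N.\tag{3.4}$$

By the lemma of Hoeffding (1963), $Ee^{Z(y)}\le\exp(\theta y+\delta^2/8)$. For the two grid intervals adjacent to $0$ we have $\delta^2=1/N$, and (3.4) follows from $e^{\theta y}\le1-\theta+\theta e^y$.

For the other intervals, $\delta^2\le\eta^2\min(y^2,|y|)$. The function $J(y)=\log(1-\theta+\theta e^y)-\theta y$ has $J(0)=J'(0)=0$ and $J''(y)\ge\theta(1-\theta)e^{-|y|}$. Hence

$$J(y)\ge\tfrac34\eta^2(e^{-|y|}-1+|y|)\ge\tfrac14\eta^2\min(y^2,|y|)\ge\delta^2/8,$$

which proves (3.4).

Apply (3.3) to $w_i=Z(y_i)$, with $m=(2K+1)M$, and take expectations over $V$. By (3.2) and (3.4),

$$\theta\sum_iy_i\le(1+1/n)(a+2m\ell)+3.$$

Since $1/\theta\le1+2\eta^2$, this and (3.2) give (3.1). ∎

Two distributions that both fit the same sample cannot be far apart. The next lemma states this with leading constant one.

**LEMMA 3.3.** *Let $f\in\mathcal M_k$ and $g\in\mathcal K(z)\subset\mathcal M_j$, with $j\le k$. Suppose that, for some sample, $D_n(G)\le a$ and $D_n(F)\le b$, where $a,b>0$ and $a+b\le n\ell$. Then, for all $t\in(0,1)$,*

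$$n\min\{\kappa_t(z,f),\ell\}\le ta+(1-t)b+R_0,\qquad R_0=C\{(k\ell^2)^{2/3}(a+b)^{1/3}+k\ell^2\}.$$

PROOF. Put $c=\min\{\kappa_t(z,f),\ell\}$ and take $u$ from Lemma 2.1. Let $u_1$ be $u$ truncated to the range $[1/N,e^{2\ell/t}]$, and let

$$u_2=e^{c/(1-t)}u_1^{-t/(1-t)}.$$

Then $u_2\le e^{2\ell/(1-t)}$, and by Lemma 2.1,

$$\int u_1\,dG\le1+\frac1N,\qquad\int u_2\,dF\le1+e^{(c-2\ell)/(1-t)}\le1+\frac1N.$$

Apply Lemma 3.2 to $u_1$ and $G$ with $\Lambda=2\ell/t$, and to $u_2$ and $F$ with $\Lambda=2\ell/(1-t)$. Multiply the two inequalities by $t$ and $1-t$, and add them. The observations disappear, because $t\log u_1+(1-t)\log u_2=c$ identically. The weights also cancel the growth of $\Lambda$ near $t=0$ and $t=1$. Using $(a+b)/n\le\ell$, we obtain

$$nc\le ta+(1-t)b+3\eta^2(a+b)+Ck\ell^2/\eta.$$

Take $\eta=\min\{1/2,(k\ell^2/(a+b))^{1/3}\}$. ∎

**THEOREM 3.4.** *There is an absolute constant $C_0$ such that the following holds. Let $f$ be any density with $k=\rho^*(f)<\infty$, let $\lambda,b>0$, and define $R$ by (0.3). Assume that $\lambda+b+2R\le n\ell$. Then*

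$$P_f\{\hat\rho_\lambda>\rho^*(f)\}\le e^{-\lambda},\qquad P_f\{\hat\rho_\lambda<\rho_{\lambda+R,\,b+R}(f)\}\le e^{-b}.$$

*In particular, (0.2) holds.*

PROOF. The first inequality is in Lemma 3.1. By the same lemma, it is enough to prove that $\hat\rho_\lambda\ge\rho_{\lambda+R,b+R}(f)$ on the event $\{D_n(F)<b\}$.

Take a sample in this event, and put $j=\hat\rho_\lambda$. Choose $C_0$ so that $R\ge R_0+18\ell$, where $R_0$ is given by Lemma 3.3 with $a=\lambda$. If $j\ge k$ there is nothing to prove.

Otherwise, some $g$ in some $\mathcal K(z)\subset\mathcal M_j$ has $D_n(G)<\lambda$. The right hand side of the inequality in Lemma 3.3 is less than $n\ell$. That lemma therefore gives

$$n\kappa_t(z,f)\le t(\lambda+R_0)+(1-t)(b+R_0)\qquad(0<t<1).$$

By Lemma 2.3, the same inequalities hold for $n\kappa_t(\tilde g,f)$ with a single $\tilde g\in\mathcal M_j$. By Lemma 1.2 ii), $\tilde g$ is not $(\lambda+R,b+R)$-separable from $f$. Thus $\rho_{\lambda+R,b+R}(f)\le j$. ∎

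For a direct comparison with (0.1), we return to downcrossings of the derivative. Here $\rho^*(f)$ need not be finite.

**THEOREM 3.5.** *Suppose that $f'$ exists and is Lipschitz with constant $L$. Then, for all $\epsilon,\lambda>0$,*

$$P_f\{\rho(\mathcal S(f,\epsilon))\le\hat\rho_\lambda\le\rho^*(f)\}\ge1-e^{-\lambda}-N^C\exp\Big\{\lambda-\frac{n\epsilon^5}{512L^3\|f\|_\infty}\Big\}.$$

PROOF. Put

$$\delta=\frac{\epsilon}{2L},\qquad\Delta=\frac{\epsilon\delta^2}2,\qquad c=\frac{\Delta^2}{16\delta\|f\|_\infty}=\frac{\epsilon^5}{512L^3\|f\|_\infty},\qquad b=nc-\lambda-C\ell.$$

We may assume that $b>0$. By Lemma 3.1, it suffices to rule out a sample with $D_n(F)<b$ and $D_n(G)<\lambda$, where $g\in\mathcal K(z)\subset\mathcal M_j$ and $j<\rho(\mathcal S(f,\epsilon))$.

There are $2j+2$ disjoint open intervals of length $2\delta$ on which, from left to right, $f'\ge\epsilon/2$ and $f'\le-\epsilon/2$ alternately. Split each into halves $A$ and $B$, labelled so that $F(A)-F(B)\ge\Delta$.

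One of the intervals has $G(A)\le G(B)$. Otherwise each would meet a closed interval $[z_{i-1},z_i]$, with $i$ alternately odd and even. That would give $2j+2$ increasing indices in $\{1,\dots,2j\}$.

On this interval put $w=\Delta/(8\delta\|f\|_\infty)$ and $u=1+w(1_A-1_B)$. Since $\Delta\le\min(1,\delta\|f\|_\infty)$, we have $w\le1/8$ and $c\le1/16$. Then $\int u\,dG\le1$, and

$$\int u^{-1}dF\le1-w\Delta+4w^2\delta\|f\|_\infty=1-c.$$

Apply the last statement of Lemma 3.2, with $K=4$ and $\Lambda=\ell$, to $u$ and $G$ and to $e^c/u$ and $F$. Adding the results gives $nc\le(1+1/n)(\lambda+b)+C'\ell$, with $C'$ absolute. This contradicts the definition of $b$ if $C>C'+1$. ∎

## 4. Remarks

*Remark 0.* The choice of neighbourhood matters. Let $f$ equal $1-\mu$ on $[0,1]$ and $\mu$ on $[2,3]$, with $0<\mu<1/8$. Every $g\in\mathcal M_1$ has $G[1,2]\ge\min(G[0,1],G[2,3])$. The Cauchy–Schwarz inequality then gives $(\int\sqrt{gf})^2\le1-\mu/2$, so $\kappa_{1/2}(g,f)\ge\mu/4$.

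Fix $\alpha$ with $2\mu^2<\alpha<\mu/4$. By Lemma 1.2 i) and Theorem 3.4, $\hat\rho_{n\alpha}$ errs at $f$ with probability at most $2e^{-n\alpha}$ for large $n$. A Kolmogorov neighbourhood calibrated to the same level by the DKW inequality has radius at least $\sqrt{\alpha/2}>\mu$. It eventually contains the uniform distribution on $[0,1]$, so the corresponding count converges to the wrong value.

*Remark 1.* When $\lambda+b\ge k\ell^2$, the remainder (0.3) is of order $k^{2/3}(\lambda+b)^{1/3}\ell^{4/3}$. Theorem 1.3 shows, in the range stated there, that only the factor $\ell^{4/3}$ could be removed from a bound valid for all densities with $k$ modes. We do not know the correct power of $\ell$.

*Remark 2.* When $\lambda+b$ is of order $k\ell^2$ or less, Theorem 3.4 does not give sharp constants. In particular, it does not improve the constant of Dümbgen and Walther (2008) for detecting one small increase at a fixed level. The two procedures can be combined: the maximum of two $\lambda$-conservative estimates is $(\lambda-\log2)$-conservative.

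*Remark 3.* We have sharpened the sandwich inequality and the exact recovery bound of Fraiman and Meloche. Their two-sided interval for $\rho(\mathcal S(f,\epsilon))$ is not treated. Independence is essential in Lemma 3.1. We have not studied the efficient computation of $\hat\rho_\lambda$.

## 5. Threshold selection

The threshold $\lambda$ trades one kind of error against the other. We first ask that both be equally small. Let $2\le k=\rho^*(f)<\infty$, and define

$$\chi(f)=\inf_{g\in\mathcal M_{k-1}}\ \sup_{0<t<1}\kappa_t(g,f).$$

By Lemma 2.2, $\inf_{g\in\mathcal M_{k-1}}\kappa_{1/2}(g,f)$ is attained. It is positive because $f\notin\mathcal M_{k-1}$, so $\chi(f)>0$. Restricting $f$ to its heaviest monotone piece and normalizing shows that $\chi(f)\le\log2k$. Lemmas 2.1 and 2.3 give the formula

$$\chi(f)=\inf_{z_1\le\dots\le z_{2k-3}}\ \sup_{0<t<1}\big\{-\log\|(f^{1-t})^\circ\|_{1/(1-t)}\big\}.$$

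**THEOREM 5.1.** *Let $2\le k=\rho^*(f)<\infty$, and define $R$ by (0.3) with $b=\lambda$.*

i) *If $\lambda+R<n\chi(f)$ and $\lambda+R\le n\ell/2$, then $P_f\{\hat\rho_\lambda\ne k\}\le2e^{-\lambda}$.*

ii) *If $n\chi(f)+19\ell\le\lambda\le n\ell/2$, then no estimate has error probability at most $e^{-\lambda}$ both at $f$ and at every density with fewer modes.*

PROOF. Under i), every $g\in\mathcal M_{k-1}$ is $(\lambda+R,\lambda+R)$-separable from $f$, by Lemma 1.2 i). So $\rho_{\lambda+R,\lambda+R}(f)=k$, and Theorem 3.4 applies.

Under ii), choose $g\in\mathcal M_{k-1}$ with $n\kappa_t(g,f)\le n\chi(f)+1$ for all $t$. By Lemma 1.2 ii), $g$ is not $(\lambda,\lambda)$-separable from $f$. But for an estimate $\hat T$ with the stated property, the set $\{\hat T=k\}$ would separate them. ∎

For fixed $f$, the best exponent in this sense is therefore $n\chi(f)+O(n^{1/3}\log^{4/3}n)$. The whole trade-off is described by

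$$H_j(f,\alpha)=\inf_{g\in\mathcal M_j}\ \sup_{0<t<1}\frac{\kappa_t(g,f)-t\alpha}{1-t}\qquad(\alpha\ge0).$$

As $t\uparrow1$, the Rényi divergence $\kappa_t(g,f)/(1-t)$ increases to $KL(g,f)$ (van Erven and Harremoës (2014)). Hence $H_j(f,0)=\inf_{g\in\mathcal M_j}KL(g,f)$. For $j<\rho^*(f)$ this is positive, again by Lemma 2.2.

**THEOREM 5.2.** *Let $1\le j<\rho^*(f)<\infty$.*

i) *If $\lambda_n>0$ and $\lambda_n/n\to\alpha\in[0,\infty)$, then*

$$\liminf_n-\frac1n\log P_f\{\hat\rho_{\lambda_n}\le j\}\ge H_j(f,\alpha).$$

ii) *If $\hat T_n$ is $n\alpha$-conservative for each $n$, and $0\le\alpha'<\alpha$, then*

$$\limsup_n-\frac1n\log P_f\{\hat T_n\le j\}\le H_j(f,\alpha').$$

iii) *If $\hat T_n$ is consistent at every density in $\mathcal M_j$, the same upper limit is at most $H_j(f,0)$.*

PROOF. For i), let $\beta>0$ and suppose that $P_f\{\hat\rho_{\lambda_n}\le j\}>e^{-n\beta}$ for infinitely many $n$. Apply Theorem 3.4 with $b=n\beta$, for which $R=o(n)$, and then Lemma 1.2 i). For large $n$ in this subsequence we obtain $g_n\in\mathcal M_j$ with

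$$n\kappa_t(g_n,f)<t\lambda_n+(1-t)n\beta+R\qquad(0<t<1).$$

Lemma 2.2 then gives $H_j(f,\alpha)\le\beta$.

For ii), let $\beta>H_j(f,\alpha')$. Choose $g\in\mathcal M_j$ with $\kappa_t(g,f)\le t\alpha'+(1-t)\beta$ for all $t$. For large $n$ we have $P_g\{\hat T_n>j\}\le e^{-n\alpha'-18\ell}$. Lemma 1.2 ii) therefore forces $P_f\{\hat T_n\le j\}>e^{-n\beta-18\ell}$.

For iii), fix $g\in\mathcal M_j$ and let $A=\{\hat T_n\le j\}$. Then $P_g(A)\to1$, and the data processing inequality gives

$$nKL(g,f)\ge-P_g(A)\log P_f(A)-\log2.$$

Divide by $n$, pass to the limit and minimize over $g$. ∎

The bounds i) and ii) agree wherever the monotone function $H_j(f,\cdot)$ is continuous, and so for all but countably many $\alpha>0$.

Part iii) suggests a choice that needs no knowledge of $f$. With $\lambda_n=\sqrt n$, the Borel–Cantelli lemma shows that $\hat\rho_{\lambda_n}$ is strongly consistent at every density with finitely many modes. At each such density, its probability of undercounting decreases at the best exponential rate available to any estimate that is consistent on this class.

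## REFERENCES

Berk, R. H. and Jones, D. H. (1979). Goodness-of-fit test statistics that dominate the Kolmogorov statistics, *Z. Wahrsch. Verw. Gebiete*, **47**, 47–59.

Birgé, L. (1987). Estimating a density under order restrictions: nonasymptotic minimax risk, *Ann. Statist.*, **15**, 995–1012.

Chambaz, A. (2006). Testing the order of a model, *Ann. Statist.*, **34**, 1166–1203.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations, *Ann. Math. Statist.*, **23**, 493–507.

Davies, P. L. and Kovac, A. (2004). Densities, spectral densities and modality, *Ann. Statist.*, **32**, 1093–1136.

Donoho, D. L. (1988). One-sided inference about functionals of a density, *Ann. Statist.*, **16**, 1390–1420.

Dümbgen, L. and Walther, G. (2008). Multiscale inference about a density, *Ann. Statist.*, **36**, 1758–1785.

Fan, K. (1953). Minimax theorems, *Proc. Nat. Acad. Sci. U.S.A.*, **39**, 42–47.

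Fraiman, R. and Meloche, J. (1999). Counting bumps, *Ann. Inst. Statist. Math.*, **51**, 541–569.

Gassiat, E. and Boucheron, S. (2003). Optimal error exponents in hidden Markov models order estimation, *IEEE Trans. Inform. Theory*, **49**, 964–980.

Halperin, I. (1953). Function spaces, *Canad. J. Math.*, **5**, 273–288.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.*, **58**, 13–30.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions, *Ann. Math. Statist.*, **36**, 369–401.

Li, H., Munk, A., Sieling, H. and Walther, G. (2020). The essential histogram, *Biometrika*, **107**, 347–364.

Rissanen, J., Speed, T. P. and Yu, B. (1992). Density estimation by stochastic complexity, *IEEE Trans. Inform. Theory*, **38**, 315–323.

Shannon, C. E., Gallager, R. G. and Berlekamp, E. R. (1967). Lower bounds to error probability for coding on discrete memoryless channels I, *Information and Control*, **10**, 65–103.

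Sinnamon, G. (1994). Spaces defined by the level function and their duals, *Studia Math.*, **111**, 19–52.

Tusnády, G. (1977). On asymptotically optimal tests, *Ann. Statist.*, **5**, 385–393.

van Erven, T. and Harremoës, P. (2014). Rényi divergence and Kullback–Leibler divergence, *IEEE Trans. Inform. Theory*, **60**, 3797–3820.

Wang, H. and Ramdas, A. (2026). E-values and sequential power-one tests for monotonicity and unimodality, arXiv:2604.20612.

Zeitouni, O. and Gutman, M. (1991). On universal hypotheses testing via large deviations, *IEEE Trans. Inform. Theory*, **37**, 285–290.
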